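\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DM}{\mathcal{DM}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\nil}{\mathtt{NULL}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\op}[1]{\operatorname{#1}}
\newcommand{\bop}[1]{\ \mathrm{#1}\ }
\newcommand{\vr}[1]{\mathord{?}#1}
\newcommand{\Maj}{\operatorname{Maj}}

\title{On Query Preservation of Direct Mappings under Bag Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A direct mapping turns a relational database into an RDF graph. It is query
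preserving if relational queries can be answered in SPARQL on that graph.
Sequeda, Arenas and Miranker proved that their monotone mapping $\DM$ has this
property for relational algebra under set semantics. We extend their theorem to
the bag algebra of SQL, with nulls, \texttt{EXCEPT ALL}, \texttt{INTERSECT ALL},
outer joins and grouping. Let $N$ be the number of rows. For every
$\varepsilon>0$, adding $O(N^\varepsilon)$ triples to $\DM$ gives a monotone
mapping for which every such query has a linear-size translation into
SPARQL~1.1, using aggregation and the scalar functions of the query. We then
show that the extra triples and aggregation are both necessary, in a fragment of
SPARQL~1.1 with subqueries, property paths and arbitrary deterministic built-ins
that do not inspect blank node labels. If some table may contain duplicates,
then neither $\DM$ nor any mapping that differs from it in $N^{o(1)}$ triples is
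query preserving. Without aggregation, no monotone mapping whose number of
triples is polynomial in $N$ is query preserving, once queries may use
concatenation and a substring test.
\end{abstract}

\section{Introduction}
This paper asks which SQL queries survive the automatic translation of a
relational database into RDF. The starting point is the direct mapping $\DM$ of
Sequeda, Arenas and Miranker~\cite{SAM12}, a close relative of the W3C
standard~\cite{W3C}. They showed that $\DM$ is monotone, loses no information,
and is query preserving: each relational algebra query has an equivalent SPARQL
query, also in the presence of nulls.

Their theorem is about sets, whereas SQL and SPARQL both return bags. They left
bags as future work, observing that the rules of $\DM$ apply unchanged to tables
with repeated rows. The closest later result that we know is due to Angles,
Gutierrez and Hern\'andez~\cite{AG16,AGH26}. It identifies the core of SPARQL
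with the bag algebra of selection, projection, join, additive union, and the
difference that removes all copies of a tuple. That algebra has no grouping, and
\texttt{EXCEPT ALL} and \texttt{INTERSECT ALL} are listed in~\cite{AGH26} as
having no SPARQL counterpart.

We prove query preservation for an algebra with all of these operators, together
with nulls and outer joins. Our mapping adds to $\DM$ a list of about
$N^\varepsilon$ integers, where $N$ is the number of rows, and it remains
monotone and information preserving. The translation uses SPARQL aggregation,
reproduces every multiplicity, and has linear size. In the original setting
of~\cite{SAM12} we obtain linear size without extra triples or aggregation,
where the translation given there is exponential.

The extra triples cannot be saved. In the fragment of SPARQL~1.1 defined in
Section~\ref{sec-sparql}, which includes aggregation, $\DM$ itself preserves bag
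queries exactly when the constraints exclude duplicates from every table. On
every other schema, $N^{\Omega(1)}$ triples must be changed.

Aggregation cannot be saved either, and this is our most involved result. It is
classical that first-order queries cannot compare cardinalities~\cite{FSS84}.
That does not settle the matter, because a mapping is free to store counts,
indexes or answers in the graph. We prove that no such precomputation suffices
if the mapping is monotone and its number of triples is polynomial in $N$. The
mapping need not be computable, and its literals may be arbitrarily long. The
hard queries use one \texttt{EXCEPT ALL} and a substring test on concatenated
values. Monotonicity, which was shown in~\cite{SAM12} to obstruct the
preservation of constraints, thus also limits the preservation of queries.

\section{Preliminaries}
We first fix the source and target languages.

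\subsection{Relational databases}
The domain $\D$ consists of the integers and the strings. It is linearly
ordered, and its elements are identified with RDF literals. A schema $\R$ is a
nonempty finite set of relation names, each with a nonempty finite set of
attributes. A \emph{table} is a finite bag of tuples over $\D\cup\{\nil\}$, and
a \emph{row} is one copy of a tuple. An instance $I$ gives a table $R^I$ for
each $R\in\R$. We write $|I|$ for its number of rows, and $I\subseteq J$ if no
tuple has a larger multiplicity in $I$ than in $J$.

\medskip\noindent\textbf{Bag algebra:}
Scalar expressions are built from attributes, constants and a set $\mathcal F$
of total functions on $\D\cup\{\nil\}$. This set contains comparisons, the null
test, the connectives, $+$, $-$, $\times$, concatenation and the substring test.
The truth values are $1$, $0$ and $\nil$, and a condition holds if its value is
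$1$. Queries are formed as follows, with their SQL meaning.
\begin{enumerate}
\item The leaves are the relation names and $\mathbf 1$, the table with one row
and no attributes.
\item Selection $\sigma_\theta(Q)$ and projection
$\pi_{A_1:=e_1,\dots,A_p:=e_p}(Q)$ act row by row, and $\op{dist}(Q)$ removes
duplicates. We abbreviate $A:=A$ to $A$.
\item Let $Q_1,Q_2$ have the same attributes. A tuple with multiplicities
$n_1,n_2$ in them has multiplicity $n_1+n_2$ in $Q_1\uplus Q_2$, $\min(n_1,n_2)$
in $Q_1\cap Q_2$, and $\max(n_1-n_2,0)$ in $Q_1\monus Q_2$.
\item Queries with disjoint attributes have an inner join and left, right and
full outer joins on any condition $\theta$.
\item Grouping $\gamma_{U;B_1:=g_1(A_1),\dots,B_p:=g_p(A_p)}(Q)$, with $p\geq1$
and each $g_j$ one of COUNT, SUM, MIN and MAX, returns one row per value of the
attributes $U$. It returns exactly one row if $U=\emptyset$. Aggregates skip
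nulls. If nothing is left, COUNT gives $0$ and the others give $\nil$. To avoid
type errors, SUM treats strings as $0$.
\end{enumerate}
The size $\|Q\|$ is the number of symbols of $Q$ when each subquery is annotated
with its attributes. Names and constants count as one symbol, here and in
SPARQL.

\medskip\noindent\textbf{Integrity constraints:}
A key $R[\bar A]$ holds if no row of $R$ has a null in $\bar A$ and no two rows
agree on $\bar A$. As in~\cite{SAM12}, a foreign key from $R[\bar A]$ to
$S[\bar B]$ holds if the key $S[\bar B]$ holds and each row of $R$ either has a
null in $\bar A$ or matches a row of $S$. Throughout, $\Sigma$ is a set of
primary and foreign keys, and an instance is \emph{legal} if it satisfies
$\Sigma$. A relation is \emph{keyed} if it has a primary key or is the target of
a foreign key. Keyed relations have no duplicates in legal instances.

\subsection{RDF and SPARQL}\label{sec-sparql}
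An RDF graph is a finite set of triples of \emph{terms}, which are IRIs, blank
nodes and literals. We use the bag semantics of
SPARQL~1.1~\cite{HS13,KKC17}. The answer $\sem PG$ is a bag of \emph{solutions},
that is, partial functions from variables to terms.

A \emph{basic pattern} is a triple pattern, or a path pattern with outermost
operator \texttt{*}, \texttt{+} or \texttt{?}. Other paths can be written with
the operators below. A basic pattern has at most three variables and no repeated
solutions, and it binds all its variables to terms of $G$ or to its own
constants. Patterns contain no blank nodes. They are built from basic patterns
and the empty pattern $\{\,\}$ by the following operators.
\begin{enumerate}
\item AND combines all pairs of occurrences of compatible solutions. OPT
combines the compatible pairs that satisfy its condition, if it has one, and
keeps the left occurrences that are in no such pair. UNION adds bags.
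\item FILTER discards the solutions that fail a condition. MINUS discards those
that are compatible with, and share a variable with, a solution of its right
operand. DISTINCT removes duplicates.
\item BIND extends each occurrence by the value of an expression, and SELECT
restricts and renames its variables. An error leaves a variable unbound.
\item GROUP partitions the solutions by their restriction to a set $W$ of
variables. It returns that restriction once per group, extended by aggregate
values. If $W=\emptyset$ there is exactly one group.
\end{enumerate}
A pattern without GROUP is \emph{aggregate-free}.

Our translations use IF, COALESCE, comparisons, type tests, integer arithmetic,
SUM, MIN and MAX. The order used by MIN and MAX extends that of $\D$ and, as the
standard prescribes, places IRIs before literals. The IRI
$\bot=\texttt{rdf:type}$ will stand for $\nil$. We assume that the functions of
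$\mathcal F$ are available in SPARQL under this encoding.

Our lower bounds allow \emph{arbitrary} built-in functions and aggregates,
provided that each depends only on its arguments and commutes with the renaming
of blank nodes. This excludes nondeterministic features such as \texttt{RAND}
and \texttt{SAMPLE}, and any implementation-dependent order on blank nodes. We
do not consider \texttt{EXISTS}, \texttt{LIMIT} or \texttt{OFFSET}.

\section{Direct Mappings under Bag Semantics: Definition and Properties}
A \emph{direct mapping} $\M$ is any function that assigns an RDF graph to each
triple $(\R,\Sigma,I)$. We write $\M(I)$ when $\R$ and $\Sigma$ are understood.
Following~\cite{SAM12}, $\M$ is \emph{monotone} if $I\subseteq J$ implies
$\M(I)\subseteq\M(J)$, and \emph{information preserving} if some algorithm
recovers each legal $I$ from $\M(I)$.

For a tuple $t$, the solution $\tr(t)$ binds $\vr A$ to $t.A$ for exactly those
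attributes $A$ with $t.A\neq\nil$. We apply $\tr$ to tables row by row.

\begin{definition}[Bag query preservation]
A direct mapping $\M$ is \emph{bag query preserving on $(\R,\Sigma)$} if each
bag algebra query $Q$ over $\R$ has a pattern $Q^\star$ such that
$\sem{Q^\star}{\M(I)}$ and $\tr(\sem QI)$ are equal as bags for all legal $I$.
It is \emph{bag query preserving} if this holds on every $(\R,\Sigma)$.
\end{definition}

\begin{definition}[Polynomial size]
A direct mapping $\M$ has \emph{polynomial size} if for each $(\R,\Sigma)$ there
is an $a$ such that $\M(I)$ has $O(|I|^a)$ triples on nonempty legal instances.
\end{definition}
This bound compares triples with rows. The lengths of values and terms play no
part in it.

\section{The Direct Mapping $\DM_q$}
\subsection{Translating rows}
We recall what is needed about $\DM$ from~\cite[Section~4]{SAM12}. We give the
$j$th copy of a tuple $t$ the identifier $(t,j)$, so that $\DM$ is monotone on
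bags too. As in~\cite{W3C}, names and values are escaped, so that different
objects receive different IRIs. The IRIs $\nu(R)$ and $\nu(A,R)$ name a relation
and an attribute.

Certain relations are classified as \emph{binary}. Such a relation has two
attributes, which form its primary key, and each of them references a non-binary
relation. For legal $I$, the graph $\DM(I)$ consists of the following triples.
\begin{itemize}
\item Each row of a non-binary relation $R$ has its own node $x$, which is an
IRI if $R$ has a primary key and a blank node otherwise. The row contributes
$(x,\texttt{rdf:type},\nu(R))$, a triple $(x,\nu(A,R),v)$ for each attribute $A$
with a non-null value $v$, and a link to each row that it references.
\item Each row of a binary relation $R$ contributes $(x,\nu(R),y)$, where $x$
and $y$ are the nodes of the two referenced rows.
\item Triples that depend only on $(\R,\Sigma)$ declare the OWL classes and
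properties. Their IRIs spell out the relation and attribute names.
\end{itemize}

\subsection{Adding digits}
Fix an integer $q\geq1$ and two new IRIs $\texttt{db}$ and $\texttt{digit}$. We
define
\[
\DM_q(I)=\DM(I)\cup\{(\texttt{db},\texttt{digit},i) : 0\leq i<b\},
\qquad b=\big\lceil(|I|+2)^{1/q}\big\rceil .
\]

\begin{example}\label{ex}
Let \texttt{ORDERED(ITEM)} hold five copies of the tuple \texttt{pen}, and let
\texttt{SHIPPED(ITEM)} hold two. Then $\DM$ creates seven blank nodes, and
$\DM_2$ adds the digits $0,1,2$.
\end{example}

\section{Properties of $\DM_q$}
\subsection{Query preservation under bag semantics}
\begin{theorem}\label{thm-main}
For every $q\geq1$, the direct mapping $\DM_q$ is monotone, information
preserving and bag query preserving. The pattern $Q^\star$, which uses
aggregation, can be chosen of size $O(q\|Q\|)$.
\end{theorem}

We outline the argument here; all proofs are in the Appendix. The translation
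carries multiplicities as integer weights, so that the bag operators become
arithmetic on sums. Each subquery is translated only once. Where an operator
needs several views of its operands, as a full outer join does, we tag the
solutions and compute all views by grouping.

It remains to turn a weight $w$ into $w$ copies. Weights are bounded by a power
of $b$ whose exponent depends only on $q$ and $Q$. We therefore join with all
digit strings of that length and keep those whose value in base $b$ is below
$w$. In Example~\ref{ex}, the query $\texttt{ORDERED}\monus\texttt{SHIPPED}$
gives \texttt{pen} the weight $3$, and the strings $0000$, $0001$ and $0002$
supply its three copies.

\subsection{Query preservation under set semantics}
The translation in~\cite{SAM12} makes $2^\ell$ copies of both operands of a
difference with $\ell$ attributes. Encoding nulls by a constant, a device also
used in~\cite{AG16}, avoids this without leaving the original framework.

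\begin{proposition}\label{prop-set}
Under set semantics, each query $Q$ of the relational algebra of~\cite{SAM12}
has a translation over $\DM$ of size $O(\|Q\|)$ that uses only triple patterns,
AND, UNION, OPT, MINUS, FILTER and SELECT with renaming.
\end{proposition}

\section{Bag Query Preservation of Direct Mappings}
Theorem~\ref{thm-main} uses two resources that Proposition~\ref{prop-set} does
not: extra triples and aggregation. We now show that each is needed.

\subsection{Direct mappings close to $\DM$}
\begin{theorem}\label{thm-close}
Let $\Sigma$ be a set of primary and foreign keys over $\R$.
\begin{enumerate}
\item[(a)] If every relation is keyed, then $\DM$ is bag query preserving on
$(\R,\Sigma)$.
\item[(b)] Otherwise there are legal instances $I_n$ with $|I_n|=\Theta(n)$ and
the following property. For every direct mapping $\M$ that is bag query
preserving on $(\R,\Sigma)$, there is a $\delta>0$ such that the symmetric
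difference of $\M(I_n)$ and $\DM(I_n)$ has $\Omega(n^\delta)$ triples.
\end{enumerate}
In particular, $\DM$ is bag query preserving on $(\R,\Sigma)$ if and only if
every relation is keyed.
\end{theorem}

So the overhead in Theorem~\ref{thm-main} cannot be lowered from every fixed
power of $N$ to $N^{o(1)}$. The reason is symmetry. From $3n$ copies of one
tuple and $2n$ copies of another, SPARQL can compute the integer $n$. It cannot
return $n$ solutions, because the blank nodes of equal rows are interchangeable,
and any pattern has either boundedly many solutions or at least $2n$.

\subsection{Monotone direct mappings and aggregate-free SPARQL}
Consider one relation $T(A,B)$ with primary key $A$. Think of $A$ as a word and
of $B$ as a document. Let
\[
J_k=\pi_{A_1:=A}(T)\times\dots\times\pi_{A_k:=A}(T)\times\pi_B(T),
\]
where $\times$ is the inner join on a true condition. Let $\theta$ say that the
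concatenation $A_1\cdots A_k$ is a substring of $B$. The query
\[
Q_k=\pi_{A_1,\dots,A_k}\big(\sigma_\theta(J_k)\big)\monus
    \pi_{A_1,\dots,A_k}\big(\sigma_{\neg\theta}(J_k)\big)
\]
returns the phrases of $k$ words that occur in more than half of the documents.

\begin{theorem}\label{thm-no}
No monotone direct mapping of polynomial size is bag query preserving with
aggregate-free patterns. More precisely, let $\M$ be monotone and produce
$O(|I|^a)$ triples on the legal instances of $T$, for an integer $a\geq1$. Let
$k=3a+4$. Then for every aggregate-free pattern $P$ there is a legal $I$ on
which $\sem P{\M(I)}$ and $\tr(\sem{Q_k}I)$ differ even as sets.
\end{theorem}

Both assumptions on $\M$ are needed in the precise statement. A non-monotone
mapping can add to $\DM$ one literal that encodes $I$, from which a suitable
built-in reads off the answers. A monotone mapping of exponential size can add
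such a literal for each subinstance, and the pattern can select the largest one.

The proof places many almost disjoint instances inside one larger instance. By
monotonicity their graphs lie in a single graph of polynomial size, so most of
them have no term of their own. For such an instance, each term already arises
from another instance that shares only a few rows with it. After an application
of Ramsey theory, a built-in applied to such terms reveals only a constant
number of facts of the form ``this phrase occurs in this document''. The pattern
then becomes a constant-depth circuit that computes many independent majorities
from a short description of the graph, which is impossible.

\section{Concluding remarks}
Query preservation extends from sets to the bag algebra of SQL, with
translations of linear size. The price is a short list of digits in the graph
and aggregation in the queries. Theorems~\ref{thm-close} and~\ref{thm-no} show
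in what sense neither can be avoided.

\medskip\noindent\textbf{Related Work:}
The framework and the patterns for base relations come from~\cite{SAM12}. The
bag semantics of core SPARQL is characterized in~\cite{AG16,AGH26}, and that of
aggregation is studied in~\cite{KKC17}. Representing bags by numerical weights
is standard~\cite{LW97}. SQL engines implement \texttt{EXCEPT ALL} and
\texttt{INTERSECT ALL} by a union, a count and a primitive that replicates
rows~\cite{Flink}, and replication by a table of numbers is folklore. Positional
notation is used to convert annotations into numbers of answers in~\cite{ECK}.
Theorem~\ref{thm-main} builds on these ideas.

The proof of Theorem~\ref{thm-no} also borrows its tools. Ramsey theory is a
standard way to control built-in predicates~\cite{BL00}. The family of almost
disjoint sets, and the step that fixes all bits outside one of them, are from
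Nisan and Wigderson~\cite{NW94}. The relation between advice and direct products
is studied in~\cite{NRS99}. Lemma~\ref{lem-product} is a product form of the
Razborov--Smolensky argument~\cite{Raz87,Smo87}, for which we claim no novelty.
To our knowledge, the use of monotonicity to bring these tools to bear on an
arbitrary mapping is new.

\medskip\noindent\textbf{Future Work:}
The hard instances for Theorem~\ref{thm-no} contain very long strings. We do not
know whether the theorem holds for queries that only test equality, or for
mappings whose size is polynomial in the bit length of the instance.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm-main}}
For a non-binary relation $R$ with attributes $A_1,\dots,A_\ell$, let $B_R$
select $\vr A_1,\dots,\vr A_\ell$ from
\[
(\vr X,\texttt{rdf:type},\nu(R))\bop{OPT}(\vr X,\nu(A_1,R),\vr A_1)
\cdots\bop{OPT}(\vr X,\nu(A_\ell,R),\vr A_\ell),
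\]
associated to the left. For a binary relation whose attributes $A_1,A_2$
reference $S_1[C_1]$ and $S_2[C_2]$, let $B_R$ select $\vr A_1,\vr A_2$ from
\[
(\vr X,\nu(R),\vr Y)\bop{AND}(\vr X,\nu(C_1,S_1),\vr A_1)
\bop{AND}(\vr Y,\nu(C_2,S_2),\vr A_2).
\]
Let $I$ be legal and let $G$ be $\DM(I)$ or $\DM_q(I)$. Before the SELECT,
either pattern has exactly one solution for each row of $R$. Hence
$\sem{B_R}G=\tr(R^I)$ as bags.

This gives information preservation, since the relation and attribute names can
be read from the declarations in $G$. Monotonicity holds because $\DM$ is
monotone and $b$ is nondecreasing in $|I|$.

Say that $P$ \emph{represents} a table on $G$ if three conditions hold. Each
solution binds exactly the variables of the attributes and a variable $\vr w$.
Each solution encodes a tuple, with $\bot$ for $\nil$, and its \emph{weight}
$\vr w$ is a positive integer. Finally, the multiplicity of each tuple is the
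sum of the weights of all occurrences of solutions that encode it.

\begin{lemma}\label{lem-weight}
Each query $Q$ has a pattern $P_Q$ of size $O(\|Q\|)$ that represents $\sem QI$
on $\DM(I)$ and on $\DM_q(I)$, for all legal $I$.
\end{lemma}
\begin{proof}
We freely overwrite and drop variables. This abbreviates BIND into fresh
variables followed by SELECT. For a finite set $S$ of integers, let
$\op{Tag}(S)$ be the union of the patterns that extend $\{\,\}$ by $\vr t:=j$,
for $j\in S$. If $P$ represents a table, let $\op{Norm}(P)$ group $P$ by the
attribute variables, sum the weights, and keep the positive sums. It represents
the same table with one solution per distinct tuple. We proceed by induction on
$Q$, and write $P_1,P_2$ for the patterns of its operands.

\smallskip\noindent\textbf{Leaves:}
For $R$, take $B_R$, replace unbound values by $\bot$ using COALESCE, and set
$\vr w:=1$. For $\mathbf 1$, extend $\{\,\}$ by $\vr w:=1$.

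\smallskip\noindent\textbf{Selection, projection and duplicate removal:}
For selection, filter $P_1$. For projection, compute the new attributes, drop
the old ones and keep $\vr w$. For $\op{dist}$, take $\op{Norm}(P_1)$ and set
$\vr w:=1$.

\smallskip\noindent\textbf{Union, intersection and difference:}
Extend $P_1$ by $(\vr l,\vr r):=(\vr w,0)$ and $P_2$ by
$(\vr l,\vr r):=(0,\vr w)$. Group their UNION by the attribute variables. The
sums of $\vr l$ and $\vr r$ are the two multiplicities $n_1,n_2$. Set $\vr w$ to
$n_1+n_2$, $\min(n_1,n_2)$ or $n_1-n_2$, and keep the solutions with $\vr w>0$.

\smallskip\noindent\textbf{Joins:}
Let $P_i'$ be $\op{Norm}(P_i)$ together with one dummy solution, which has all
attributes $\bot$ and weight $0$. Rename its weight to $\vr w_i$. In
$P_1'\bop{AND}P_2'\bop{AND}\op{Tag}(\{0,1,2\})$, set $\vr h:=1$ if both weights
are positive and $\theta$ holds, and $\vr h:=0$ otherwise. Then, where
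$\vr t=1$, overwrite the right attributes by $\bot$ and $\vr w_2$ by $1$. Where
$\vr t=2$, do the same on the left. Group by $\vr t$, $\vr w_1$, $\vr w_2$ and
all attributes, and let $H$ be the sum of $\vr h$.

The groups with tag $0$ correspond to the pairs of solutions of $P_1'$ and
$P_2'$. Keep those with $H>0$. The groups with tag $1$ correspond to the
solutions of $P_1'$, since $P_2'$ is never empty, and $H$ counts their join
partners. For a left or full outer join, keep those with $H=0$ and $\vr w_1>0$.
For other joins keep none. Treat tag $2$ symmetrically. The weight
$\vr w:=\vr w_1\cdot\vr w_2$ is correct for every group kept.

\smallskip\noindent\textbf{Grouping:}
In $P_1\bop{AND}\op{Tag}(\{1,\dots,p\})$, let $\vr v$ be the value of $\vr A_j$
where $\vr t=j$, using a chain of $p$ tests. Let $\vr z$ record whether
$\vr v=\bot$. Group by the variables of $U$, by $\vr t$ and by $\vr z$, and
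compute
\[
\op{SUM}(\vr w),\qquad\op{SUM}(\vr w\cdot v'),\qquad
\op{MIN}(\vr v),\qquad\op{MAX}(\vr v),
\]
where $v'$ is $\vr v$ if that is an integer and $0$ otherwise. In a group of
nulls set $\vr u:=\bot$. In any other group, with tag $j$, let $\vr u$ be the
one of these four values that corresponds to $g_j$.

For each value of $U$ and each $j$, there is now at most one solution with tag
$j$ and $\vr u\neq\bot$. It exists exactly when $A_j$ has a non-null value in
that group, and then $\vr u$ is the required aggregate. Group again, by $U$
alone, with $\vr B_j:=\op{MAX}(\op{IF}(\vr t=j,\vr u,\bot))$. As $\bot$ precedes
all literals, this picks that aggregate if it exists. Otherwise $\vr B_j$ is
$\bot$ or, for an empty group, unbound. In that case set it to $0$ for COUNT and
to $\bot$ for the other aggregates. Finally set $\vr w:=1$.

\smallskip
Each case uses each operand once. It adds text linear in the parameters of the
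operator and in the attribute lists of the query and its operands. The total
size is therefore $O(\|Q\|)$.
\end{proof}

\begin{lemma}\label{lem-expand}
Let $\M$ be $\DM$ or $\DM_q$. Suppose that, for every legal $I$, a pattern
$\op{Dig}(\vr d)$ returns on $\M(I)$ each of $0,\dots,b-1$ exactly once and
nothing else, for some $b$ with $b^q\geq|I|+2$. Then each $Q$ has a translation
$Q^\star$ of size $O(q\cdot|{\op{Dig}}|\cdot\|Q\|)$.
\end{lemma}
\begin{proof}
If $Q$ has $\lambda$ leaves, then $|\sem QI|+1\leq(|I|+2)^\lambda$. Indeed, this
holds at the leaves. A unary operator turns $n$ rows into at most $\max(n,1)$
rows. A binary operator turns $n_1$ and $n_2$ rows into at most
$(n_1+1)(n_2+1)-1$ rows. Hence all weights of $P_Q$ are at most $b^s$, where
$s=q\lambda$.

Join $P_Q$ with $\op{Dig}(\vr d_1),\dots,\op{Dig}(\vr d_s)$ and with a subquery
that binds $\vr b$ to the number of solutions of $\op{Dig}$. Apply the filter
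\[
\vr d_1+\vr b\cdot\big(\vr d_2+\vr b\cdot(\cdots+\vr b\cdot\vr d_s)\big)<\vr w .
\]
The left side takes each value in $\{0,\dots,b^s-1\}$ once. So an occurrence of
weight $w$ is replaced by exactly $w$ occurrences. Now overwrite each attribute
variable $\vr A$ by $\op{IF}(\vr A=\bot,\vr e,\vr A)$, where $\vr e$ is never
bound. This unbinds the nulls. Selecting the attribute variables gives
$\tr(\sem QI)$.
\end{proof}

Theorem~\ref{thm-main} follows by taking
$\op{Dig}(\vr d)=(\texttt{db},\texttt{digit},\vr d)$. \qed

\subsection{Proof of Proposition~\ref{prop-set}}
The graph $\DM(I)$ declares at least one class. Hence
\[
\op{Nul}(\vr A)=\op{SELECT}\,\{\vr A\}\,
\big((\vr X,\vr A,\vr Y)\bop{FILTER}\vr A=\bot\big)
\]
has the single solution $\vr A\mapsto\bot$. We translate each subquery to a
pattern whose solutions encode its tuples, with $\bot$ for $\nil$, and also bind
$\vr w$ to $\bot$. Auxiliary variables are renamed apart.

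For $R$, extend $B_R$ by $\mathrm{OPT}\,\op{Nul}(\vr A)$ for each attribute $A$,
and join with $\op{Nul}(\vr w)$. The one-tuple query $\nil_A$ of~\cite{SAM12}
becomes $\op{Nul}(\vr A)\bop{AND}\op{Nul}(\vr w)$. Selections become filters
that compare with constants and with $\bot$. Projection and renaming become
SELECT, and union becomes UNION. Natural join becomes AND, followed by the test
that no shared attribute is $\bot$. Difference becomes MINUS. This is correct
because all solutions of both operands have the same nonempty domain, so that
compatibility is equality.

To decode, rename each $\vr A$ to $\vr A'$. For each $A$ in turn, apply OPT with
right operand
\[
\op{SELECT}\,\{\vr A',\vr A\}\,\big(((\vr X,\vr Y,\vr A')\bop{AND}
(\vr X,\vr Y,\vr A))\bop{FILTER}\vr A'=\vr A\big),
\]
which is the identity relation on the objects of the graph. Every non-null value
in an answer comes from $I$ and is such an object, while $\bot$ is not.
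Selecting the variables $\vr A$ thus gives $\tr(\sem QI)$. Each operand is used
once, so the size is $O(\|Q\|)$. \qed

\subsection{Proof of Theorem~\ref{thm-close}}
\textbf{Part (a).}
A fixed algebra query returns, once each, the values $0$, $1$ and all non-null
values of $I$. Let $b\geq2$ be their number. Join this table with a copy of
itself on $V'\leq V$, group by $V$, count, subtract one, and project on the
result. This gives each of $0,\dots,b-1$ once. The pattern of
Lemma~\ref{lem-weight} for this query has one solution per digit, because
weights are positive integers. Dropping $\vr w$ yields a pattern $\op{Dig}$.

As no table has duplicates, $|I|\leq|\R|(b+1)^\alpha$, where $\alpha$ is the
largest arity. So $|I|+2\leq b^q$ for a $q$ that depends only on $\R$, and
Lemma~\ref{lem-expand} applies to $\DM$.

\medskip\noindent\textbf{Part (b).}
We first show that there is a gap in the possible numbers of solutions.

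\begin{lemma}\label{lem-gap}
Let $X,Y$ be disjoint sets of at least five blank nodes each, and suppose that
$\Gamma=\op{Sym}(X)\times\op{Sym}(Y)$ maps $G$ to itself. Let $G$ have $f$ terms
outside $X\cup Y$, and let $P$ have $\ell$ symbols. If
$|\sem PG|<\min(|X|,|Y|)$, then $|\sem PG|\leq4(f+3\ell+2)^\ell$.
\end{lemma}
\begin{proof}
Let $H$ consist of $X\cup Y$, the terms of $G$, the constants of $P$, and $0$
and $1$. Say that a $\Gamma$-set has \emph{width} $w$ if it is an equivariant
image of an invariant subset of $H^w$. Padding with $0$ increases the width at
will. Invariant subsets and equivariant images keep the width, and products add
widths. The disjoint union of sets of widths $w_1,w_2$ has width
$1+\max(w_1,w_2)$, using $0$ and $1$ as tags.

We claim that the occurrences of solutions of a subpattern with $\ell'$ symbols
can be indexed by a $\Gamma$-set of width $\ell'$, so that the map from indices
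to solutions is equivariant. The empty pattern needs one point. The solutions of
a basic pattern with $j$ variables form an invariant subset of $H^j$. For the
inductive step, let $\Omega_1,\Omega_2$ index the operands, and recall that
built-ins commute with $\Gamma$.
\begin{itemize}
\item AND takes an invariant subset of $\Omega_1\times\Omega_2$, and FILTER and
MINUS take an invariant subset of $\Omega_1$. OPT takes the disjoint union of
one set of each kind, and UNION takes that of $\Omega_1$ and $\Omega_2$.
\item BIND and SELECT keep $\Omega_1$ and change the map to solutions
equivariantly.
\item DISTINCT and GROUP take the image of $\Omega_1$ under the map to solutions
or to their restrictions. GROUP with $W=\emptyset$ takes one point. Since
$\Gamma$ maps groups onto groups, the aggregate values are equivariant.
\end{itemize}
This proves the claim. Let $\Omega$ be the index set for $P$. Every tuple in
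$H^\ell$ can be moved by $\Gamma$ so that its entries from $X$ and from $Y$ lie
in fixed subsets of size at most $\ell$. So $H^\ell$, and hence $\Omega$, has at
most $(f+3\ell+2)^\ell$ orbits.

The alternating group on $X$ is simple, and its order exceeds $|\Omega|!$
because $|\Omega|<|X|$. It therefore acts trivially on $\Omega$. The same holds
for $Y$. Thus every orbit has at most four elements.
\end{proof}

Let $R$ be a relation that is not keyed, and let $A$ be one of its attributes.
In $I_n$, let $R$ have $3n$ rows with all values $0$ and $2n$ rows with all
values $\nil$. Let every other relation have one row, with all values $0$. This
instance is legal, since $R$ has no primary key and is not referenced. The query
\[
Q=\pi_\emptyset\big(\sigma_{A\text{ is not null}}(R)\big)\monus
  \pi_\emptyset\big(\sigma_{A\text{ is null}}(R)\big)
\]
returns exactly $n$ rows on $I_n$. The two kinds of rows of $R$ give sets
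$X_0,Y_0$ of $3n$ and $2n$ blank nodes. Permuting either set preserves
$\DM(I_n)$, and this graph has only $O(1)$ other terms.

Let $Q^\star$ be a translation for $\M$, with $\ell$ symbols. Let $n\geq5$, and
let $\M(I_n)$ and $\DM(I_n)$ differ in $s$ triples. Suppose that $2s<n$. Remove
from $X_0$ and $Y_0$ the at most $2s$ blank nodes that occur in these triples.
The remaining sets $X,Y$ have more than $n$ elements each, and their
permutations preserve $\M(I_n)$. This graph has at most $3s+O(1)$ terms outside
$X\cup Y$. Lemma~\ref{lem-gap} gives
\[
n\leq4\big(3s+3\ell+O(1)\big)^\ell .
\]
So $s=\Omega(n^{1/\ell})$, and this also holds if $2s\geq n$. \qed

\subsection{Proof of Theorem~\ref{thm-no}}
We use two published results. A \emph{structure} is a finite linearly ordered
set with a $(k+1)$-ary relation $E$. Copies and embeddings are induced and
preserve the order.

\medskip\noindent\textbf{Ramsey theorem for ordered structures~\cite{NR77,AH78}:}
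For all structures $\mathfrak A,\mathfrak B$ and every $\kappa$ there is a
structure $\mathfrak C$ with the following property. Whenever the copies of
$\mathfrak A$ in $\mathfrak C$ are coloured with $\kappa$ colours, there is a
copy of $\mathfrak B$ in which all copies of $\mathfrak A$ have the same colour.

\medskip\noindent\textbf{Approximation of circuits~\cite{Raz87,Smo87}:}
Consider a circuit of depth $d$ with $S$ gates, which are NOT gates and AND and
OR gates of unbounded fan-in. For every set $Z$ of inputs and every integer
$t\geq1$, there are polynomials over $\mathbb F_2$ of degree at most $t^d$, one
per output, that simultaneously agree with the circuit on at least
$(1-S2^{-t})|Z|$ inputs in $Z$.

\begin{lemma}\label{lem-product}
Fix $d$, and let $m$ be odd and sufficiently large. Suppose that a circuit of
depth at most $d$, with at most $m^d$ gates, outputs
$(\Maj(x_1),\dots,\Maj(x_K))$ for all $(x_1,\dots,x_K)$ in a set
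$Z\subseteq(\{0,1\}^m)^K$. Then $|Z|\leq4e^{-K/512}\,2^{Km}$.
\end{lemma}
\begin{proof}
Take $t=\lceil\log_2(2m^d)\rceil$, so that $t^d\leq\sqrt m/32$ for large $m$. We
obtain $Z'\subseteq Z$ with $|Z'|\geq|Z|/2$ on which each $\Maj(x_j)$ equals a
polynomial of degree at most $\sqrt m/32$ in the $Km$ variables.

For $S\subseteq\{1,\dots,m\}$, define a function from $\{0,1\}^m$ to
$\mathbb F_2$ by
\[
\beta_S(y)=
\begin{cases}
(1+\Maj(y))\prod_{i\in S}y_i & \text{if } |S|<m/2,\\
\Maj(y)\prod_{i\notin S}(1+y_i) & \text{if } |S|>m/2.
\end{cases}
\]
These functions span all functions $F$ on $\{0,1\}^m$. To see this, write
$F=(1+\Maj)F+\Maj\cdot F$. Expand $F$ into multilinear monomials in the $y_i$ in
the first summand, and in the $1+y_i$ in the second. In both summands, monomials
of degree above $m/2$ contribute zero.

The $2^{Km}$ products $\prod_j\beta_{S_j}(x_j)$ therefore span all functions on
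$Z'$. On $Z'$, such a product equals a polynomial of degree at most
\[
\sum_{j=1}^K\min(|S_j|,m-|S_j|)+K\sqrt m/32 .
\]
Call $S$ \emph{central} if $\big||S|-m/2\big|<\sqrt m/8$. Since
$\binom mi\leq2^m/\sqrt m$ for all $i$, the fraction of central sets is at most
$1/4+1/\sqrt m\leq1/3$. By Hoeffding's inequality, at most $e^{-K/18}2^{Km}$
products have more than $K/2$ central sets. Every other product has degree at
most $Km/2-K\sqrt m/32$ on $Z'$. By the same inequality, there are at most
$e^{-K/512}2^{Km}$ multilinear monomials within this degree bound. Comparing
dimensions gives $|Z'|\leq(e^{-K/18}+e^{-K/512})2^{Km}$.
\end{proof}

Next we put patterns in first-order form. Let $P$ be aggregate-free, and let $V$
be a finite set of terms that contains those of $G$ and the constants of $P$.
Let $\mathcal S(G,V)$ have universe $V$ and one relation for each basic pattern
of $P$, namely its set of solutions on $G$. These \emph{basic relations} have
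arity at most three. A \emph{fixed predicate} is any relation on RDF terms that
is chosen independently of $G$ and $V$. Equality counts as a fixed predicate.

\begin{lemma}\label{lem-fo}
There is a first-order formula $\psi(y_1,\dots,y_k)$, over the basic relations
and finitely many fixed predicates, such that for all $G$ and $V$ as above and
all $\bar v\in V^k$, the solution $\{\vr A_i\mapsto v_i\}_{i\leq k}$ occurs in
$\sem PG$ if and only if $\mathcal S(G,V)\models\psi(\bar v)$.
\end{lemma}
\begin{proof}
We give each subpattern a finite list of pairs $(\varphi(\bar x),f)$. Here
$\varphi$ is a formula, and $f$ is a function from tuples of terms to solutions
that is independent of $G$ and $V$. The set of solutions of the subpattern will
be the set of all $f(\bar a)$ with $\mathcal S(G,V)\models\varphi(\bar a)$, over
all pairs in the list.

This is immediate for $\{\,\}$ and for basic patterns. UNION concatenates lists,
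and DISTINCT changes nothing. BIND and SELECT compose each $f$ with a fixed
function. FILTER conjoins the fixed predicate ``$f(\bar x)$ satisfies the
condition''. AND combines each left pair $(\varphi,f)$ with each right pair
$(\varphi',f')$ into
\[
\big(\varphi(\bar x)\wedge\varphi'(\bar x')\wedge F(\bar x,\bar x'),\
f(\bar x)\cup f'(\bar x')\big),
\]
where the fixed predicate $F$ says that the two solutions are compatible. The
matched part of OPT is the same, with its condition included in $F$. For the
unmatched part, conjoin to $\varphi$ the formula
$\neg\exists\bar x'(\varphi'(\bar x')\wedge F(\bar x,\bar x'))$ for every right
pair. MINUS is treated likewise, with $F$ saying that the solutions are
compatible and share a variable.

Finally, $\psi$ is the disjunction, over the list of $P$, of
$\exists\bar x\,(\varphi(\bar x)\wedge f(\bar x)=\{\vr A_i\mapsto y_i\}_i)$. The
last conjunct is a fixed predicate of $\bar x$ and $\bar y$.
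\end{proof}

Now let $\M$, $a$ and $k$ be as in the theorem. Put $c=a+1$, so that $k=3c+1$.
Suppose that an aggregate-free $P$ returns the correct set of answers to $Q_k$
on all legal instances. Take $\psi$ from Lemma~\ref{lem-fo}. By adding dummy
arguments, we may assume that all its fixed predicates have the same arity
$r\geq1$. Let $m$ be a large prime. Constants implicit in $O(\cdot)$ below
depend only on $\M$, $a$ and $P$.

\medskip\noindent\textbf{Step 1: From structures to instances.}
Given a structure $\mathfrak C$, assign to its elements $v$ distinct nonempty
binary strings $\op{word}(v)$ of equal length. Let $\op{doc}(v)$ list the
strings $\op{word}(u_1)\cdots\op{word}(u_k)$ for which $E(u_1,\dots,u_k,v)$
holds, delimited by \texttt{\#}. All listed strings have the same length. Hence
$\op{word}(u_1)\cdots\op{word}(u_k)$ is a substring of $\op{doc}(v)$ if and only
if $E(\bar u,v)$ holds.

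For a set $X$ of elements, let $I_X$ be the legal instance with the rows
$(\op{word}(v),\op{doc}(v))$, $v\in X$. For $\bar u\in X^k$,
\begin{equation}\label{eq-maj}
\text{the words of $\bar u$ are an answer to $Q_k$ on $I_X$}
\iff |\{v\in X:E(\bar u,v)\}|>|X|/2 .
\end{equation}
Let $V(X)$ consist of the terms of $\M(I_X)$, the constants of $P$ and the words
of $X$. By monotonicity, $X\subseteq X'$ implies $V(X)\subseteq V(X')$. If $m$
is large enough, independently of $\mathfrak C$, then $|V(X)|\leq|X|^c$ whenever
$|X|\geq m$. For each $X$ of size $m$, fix an enumeration
$e(X,1),\dots,e(X,m^c)$ of $V(X)$, with repetitions allowed.

\medskip\noindent\textbf{Step 2: Making the fixed predicates uniform.}
Colour each set $W$ of at most $m^2$ elements by the table of truth values
\[
F\big(e(X_1,j_1),\dots,e(X_r,j_r)\big).
\]
Here $F$ ranges over the fixed predicates of $\psi$, the $j_s$ range over
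$\{1,\dots,m^c\}$, and the $X_s$ range over the $m$-element subsets of $W$. In
the table, each $X_s$ is specified by the positions of its elements in the order
of $W$. The number of colours is therefore bounded independently of
$\mathfrak C$.

Let $\mathfrak B$ contain a copy of every structure with $m^2$ elements. Apply
the Ramsey theorem repeatedly, once for each isomorphism type with at most $m^2$
elements. This gives a $\mathfrak C$ that contains a copy $\mathfrak B'$ of
$\mathfrak B$ in which the colour of a set depends only on the isomorphism type
of the structure it induces. We fix $\mathfrak C$ and $\mathfrak B'$.

\medskip\noindent\textbf{Step 3: An instance with no term of its own.}
Order the plane $\Pi=\mathbb F_m\times\mathbb F_m$ linearly. Let $\mathcal L$ be
the family of graphs of polynomials of degree at most $2c$ over $\mathbb F_m$.
As $m>2c$, it has $m^{2c+1}$ members. Each has $m$ points, and any two share at
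most $2c$ points.

For every $E\subseteq\Pi^{k+1}$, fix an embedding $\iota_E$ of $(\Pi,<,E)$ into
$\mathfrak B'$. Call $L\in\mathcal L$ \emph{covered for $E$} if
\[
V(\iota_E(L))\subseteq\bigcup_{L'\in\mathcal L\setminus\{L\}}V(\iota_E(L')).
\]
An uncovered member has a term that belongs to no other member. All these terms
lie in $V(\iota_E(\Pi))$, which has at most $m^{2c}$ elements. So for each $E$,
at most a fraction $1/m$ of $\mathcal L$ is uncovered.

By averaging, some $L_0$ is covered for at least half of all $E$. By averaging
again, we can fix $E$ outside $L_0^{k+1}$ so that $L_0$ is covered for at least
half of the remaining choices. Call these choices \emph{good}. We view a choice
as a string $x\in(\{0,1\}^m)^K$ with $K=m^k$. Its block $x_{\bar u}$, for
$\bar u\in L_0^k$, lists the truth values of $E(\bar u,v)$ for $v\in L_0$.

Write $\iota_x$ for the corresponding embedding, and put $X_x=\iota_x(L_0)$ and
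$\mathcal S_x=\mathcal S(\M(I_{X_x}),V(X_x))$. By~\eqref{eq-maj} and
Lemma~\ref{lem-fo},
\begin{equation}\label{eq-psi}
\mathcal S_x\models
\psi\big(\op{word}(\iota_x(u_1)),\dots,\op{word}(\iota_x(u_k))\big)
\iff\Maj(x_{\bar u})=1 .
\end{equation}

\medskip\noindent\textbf{Step 4: A short description of the graph.}
For each good $x$, choose a \emph{description} with three parts:
\begin{enumerate}
\item[(i)] for each index $i\in\{1,\dots,m^c\}$, a pair $(L_i,j_i)$ with
$L_i\in\mathcal L\setminus\{L_0\}$ and $e(X_x,i)=e(\iota_x(L_i),j_i)$;
\item[(ii)] the basic relations of $\mathcal S_x$, written as relations on
indices;
\item[(iii)] for each $v\in L_0$, an index $i$ with
$e(X_x,i)=\op{word}(\iota_x(v))$.
\end{enumerate}
The pairs in (i) exist because $L_0$ is covered. Parts (i) and (iii) take
$O(m^c\log m)$ bits, and part (ii) takes $O(m^{3c})$ bits. Hence one description
is shared by a set $Z$ of good strings with
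\begin{equation}\label{eq-large}
|Z|\geq2^{Km-O(m^{3c})}.
\end{equation}

\medskip\noindent\textbf{Step 5: A circuit for majority on $Z$.}
Fix that description. For each $\bar u\in L_0^k$, substitute into $\psi$ the
indices given by (iii), and replace each quantifier by an AND or an OR over all
$m^c$ indices. By (ii), the atoms with basic relations are constant on $Z$.

Consider an atom with a fixed predicate $F$ and indices $i_1,\dots,i_r$. By (i),
its value at $x\in Z$ is
\[
F\big(e(\iota_x(L_{i_1}),j_{i_1}),\dots,e(\iota_x(L_{i_r}),j_{i_r})\big).
\]
This is an entry of the colour of $\iota_x(W)$, where
$W=L_{i_1}\cup\dots\cup L_{i_r}\subseteq\Pi$. It is the same entry for all $x$,
because $\iota_x$ preserves the order. By Step~2, its value depends only on
$E\cap W^{k+1}$. The only part of this set that varies with $x$ lies in
$(W\cap L_0)^{k+1}$. Moreover $|W\cap L_0|\leq2cr$, since no $L_{i_s}$ is $L_0$.
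So on $Z$ the atom is a function of at most $(2cr)^{k+1}$ bits of $x$, and we
replace it by a disjunctive normal form of constant size.

We obtain a circuit with $K$ outputs, depth $O(1)$ and $m^{O(1)}$ gates.
By~\eqref{eq-psi}, it outputs the majority of every block for all $x\in Z$.
Lemma~\ref{lem-product} and~\eqref{eq-large} now give $K=O(m^{3c})$. As
$K=m^{3c+1}$, this fails for large $m$. \qed

\begin{thebibliography}{99}\small
\bibitem{AH78} F.~G. Abramson and L.~A. Harrington. Models without
indiscernibles. \emph{J. Symb. Log.}, 43(3):572--600, 1978.

\bibitem{AG16} R.~Angles and C.~Gutierrez. The multiset semantics of SPARQL
patterns. In \emph{ISWC}, 2016. Extended version: arXiv:1610.04315.

\bibitem{AGH26} R.~Angles, C.~Gutierrez, and D.~Hern\'andez. Multiset semantics
in SPARQL, relational algebra and Datalog. \emph{Semantic Web}, 2026.
arXiv:2605.00417.

\bibitem{Flink} Apache Flink. Issue FLINK-12936: Support intersect all and minus
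all to blink planner.

\bibitem{W3C} M.~Arenas, A.~Bertails, E.~Prud'hommeaux, and J.~Sequeda. A direct
mapping of relational data to RDF. W3C Recommendation, 2012.

\bibitem{BL00} M.~Benedikt and L.~Libkin. Relational queries over interpreted
structures. \emph{J. ACM}, 47(4):644--680, 2000.

\bibitem{ECK} I.~Eldar, N.~Carmeli, and B.~Kimelfeld. Direct access for answers
to conjunctive queries with aggregation. arXiv:2303.05327.

\bibitem{FSS84} M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the
polynomial-time hierarchy. \emph{Math. Systems Theory}, 17:13--27, 1984.

\bibitem{HS13} S.~Harris and A.~Seaborne. SPARQL 1.1 query language. W3C
Recommendation, 2013.

\bibitem{KKC17} M.~Kaminski, E.~V. Kostylev, and B.~Cuenca Grau. Query nesting,
assignment, and aggregation in SPARQL 1.1. \emph{ACM Trans. Database Syst.},
42(3), 2017.

\bibitem{LW97} L.~Libkin and L.~Wong. Query languages for bags and aggregate
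functions. \emph{J. Comput. Syst. Sci.}, 55(2):241--272, 1997.

\bibitem{NR77} J.~Ne\v{s}et\v{r}il and V.~R\"odl. Partitions of finite
relational and set systems. \emph{J. Combin. Theory Ser. A}, 22(3):289--312,
1977.

\bibitem{NRS99} N.~Nisan, S.~Rudich, and M.~Saks. Products and help bits in
decision trees. \emph{SIAM J. Comput.}, 28(3), 1999.

\bibitem{NW94} N.~Nisan and A.~Wigderson. Hardness vs randomness.
\emph{J. Comput. Syst. Sci.}, 49(2):149--167, 1994.

\bibitem{Raz87} A.~A. Razborov. Lower bounds on the size of bounded depth
circuits over a complete basis with logical addition. \emph{Math. Notes},
41(4):333--338, 1987.

\bibitem{SAM12} J.~F. Sequeda, M.~Arenas, and D.~P. Miranker. On directly
mapping relational databases to RDF and OWL. In \emph{WWW}, 2012. Extended
version: arXiv:1202.3667.

\bibitem{Smo87} R.~Smolensky. Algebraic methods in the theory of lower bounds
for Boolean circuit complexity. In \emph{STOC}, pages 77--82, 1987.
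\end{thebibliography}
\end{document}
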